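\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Tracking without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Screening and diagnostic systems run a cascade of increasingly expensive tests, often without ever learning the true state of a case. Under weak dominance, the test with the best balance of cost and accuracy can still be learned, provided the cases are identically distributed. We ask what must stay stable when they are not. The answer is a single number: the price of the best test. Let the joint law of the state and the test outputs change in every round, subject only to weak dominance and to a bound $B\ge1$ on the $p$-variation of that price. We prove that the minimax dynamic regret over $T$ rounds is $\widetilde\Theta(B^{1/(p+2)}T^{(p+1)/(p+2)})$, with no dependence on the number of tests in the upper bound. Revealing all test outputs does not improve this rate. Revealing the labels as well improves it to $\widetilde\Theta(B^{1/(p+1)}T^{p/(p+1)})$, so the missing labels cost exactly one unit of $p$. The upper bound comes from an efficient algorithm with a regret inequality that holds with no dominance or ordering assumption. Its trade-off between exploration, movement and violation of weak dominance is optimal up to logarithms.
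\end{abstract}

\section{Introduction}
A clinic or a security checkpoint applies cheap tests first and must decide how far down the cascade to go. Hanawal, Szepesv\'ari and Saligrama \cite{HSS} called the label-free version of this decision \emph{unsupervised sensor selection} (USS). They introduced \emph{weak dominance}: the best sensor disagrees with each later sensor with probability at most the difference in their costs. Under this condition, disagreements identify the best sensor.

Their model draws all cases from one distribution. In practice populations shift and sensors age, and a system without labels has no error rate to watch. Weak dominance also looks poorly suited to drift. It constrains only the sensor that is currently best, and an arbitrarily small change in the observable disagreements can accompany a large change in the errors. We therefore ask: \emph{how much of the environment must be stable for weak dominance to be of use?}

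In Sec.~\ref{sec:setup} we let the distribution change in every round and restrict only the motion of the best sensor's cost. Error rates, disagreement rates and the identity of the best sensor may all change constantly. In Sec.~\ref{sec:learn} we determine the minimax regret of this problem up to logarithms, with and without labels. For example, if the best cost travels a total distance $V\ge1$, the regret is $\widetilde\Theta(V^{1/3}T^{2/3})$. If weak dominance is also violated by a total amount $W\ge 1$, a term $\sqrt{WT}$ is added.

The upper bounds rest on a reduction in Sec.~\ref{sec:red}. The learner treats every sensor it did not buy as a copy of the last one it did buy, and lets the sensors duel. For one particular distribution of the stopping point, the bias caused by this substitution turns duel scores into a bound on the unobservable regret. No importance weighting is needed. Sec.~\ref{sec:alg} tracks the winner of the duels at all cost scales at once. This is possible because weak dominance forces the sensors just above the best one to agree with each other.

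\subsection{Related Work}
Verma et al.\ \cite{V19} give regret $O((K\log T)^{1/3}T^{2/3})$ for $K$ sensors under strict weak dominance. Thompson sampling \cite{V20a} and contexts \cite{V20b} have also been studied. All of these works assume a fixed distribution, and we know of no earlier guarantee for USS under drift. Up to logarithms in $T$, we obtain the same rate without the factor $K^{1/3}$ and under arbitrary drift, whenever the best cost has bounded path length.

Switching and path-length regret go back to \cite{HW,Z}, where losses or gradients are observed. Lugosi et al.\ \cite{LMN} track a switching comparator under censored feedback that still reveals loss differences. In USS even those differences are unidentifiable. Our reduction is closest to dueling bandits with a moving Condorcet winner \cite{BS,SA}. Those results bound the dueling regret, which does not control ours: two sensors can tie in the duel while their losses differ by a constant.

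We borrow several tools. Self-play in an antisymmetric game is used for duels in \cite{DHSSZ}, and our stopping distribution resembles inverse-gap weighting \cite{AL}. The tree update combines algorithmic chaining \cite{CGGG}, fixed share \cite{HW}, a second-order correction \cite{CMS}, and scale-dependent learning rates as in metrical task systems \cite{CL}. The main lower bound uses moment matching \cite{LNS}, with priors obtained from the approximate degree of OR \cite{NS} as in \cite{BIVW}.

\section{Background}
We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(2T)$ and constants depending on $p$. The symbol $c_0$ denotes a positive absolute constant.

A cascade has $K$ sensors with known cumulative costs $0\le C_1\le\dots\le C_K\le1$. The last bound loses nothing: after subtracting $C_1$, a sensor that costs more than $1$ is never optimal. A law $P$ governs a binary label $Y$ and binary outputs $Y^1,\dots,Y^K$. Put
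\[
\gamma(k)=\PP(Y^k\ne Y),\qquad c(k)=C_k+\gamma(k),\qquad d(i,j)=\PP(Y^i\ne Y^j),
\]
and let $a^*$ be the smallest minimizer of $c$. The function $d$ obeys the triangle inequality, and $|\gamma(i)-\gamma(j)|\le d(i,j)$. We call $P$ \emph{ordered} if $\gamma$ is nonincreasing.

\begin{defi}[Violation and Weak Dominance]
The violation at sensor $u$ is
\[
\nu(u)=\max_{j\ge u}\{d(u,j)-(C_j-C_u)\}\ \ge0 .
\]
An ordered law satisfies weak dominance (WD) if $\nu(a^*)=0$.
\end{defi}

This is the definition of WD in \cite{HSS}. We will repeatedly replace a sensor by a slightly more expensive one, using the following facts.

\begin{prop}\label{p:round}
For any law and any $u\le i\le j$,
\begin{align}
d(i,j)&\le(C_i-C_u)+(C_j-C_u)+2\nu(u),\label{e:r1}\\
\nu(i)&\le2(C_i-C_u)+2\nu(u),\label{e:r2}\\
c(i)-c(u)&\le2(C_i-C_u)+\nu(u).\label{e:r3}
\end{align}
\end{prop}
\begin{proof}
The bound $d(i,j)\le d(u,i)+d(u,j)$ gives \eqref{e:r1}. Subtracting $C_j-C_i$ and maximizing over $j$ gives \eqref{e:r2}. The bound $\gamma(i)-\gamma(u)\le d(u,i)$ gives \eqref{e:r3}.
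\end{proof}

\section{Unsupervised Sensor Selection under Drift}\label{sec:setup}
An \emph{environment} is a sequence of laws $\theta=(P_1,\dots,P_T)$. In round $t$ the vector $(Y_t,Y_t^1,\dots,Y_t^K)$ is drawn from $P_t$, independently of the past. Without seeing it, the learner picks $I_t\in[K]$, and then observes only $Y_t^1,\dots,Y_t^{I_t}$. A subscript $t$ marks quantities computed under $P_t$. For a comparator sequence $u=(u_1,\dots,u_T)\in[K]^T$, define
\[
\Reg_T(\theta,u)=\sum_{t=1}^T\E[c_t(I_t)-c_t(u_t)],\qquad
V(u)=\sum_{t<T}|C_{u_{t+1}}-C_{u_t}| .
\]
\emph{Regret} without qualification means $\Reg_T(\theta,a^*)$, the comparison with the best sensor of each round.

\begin{defi}[Drift Classes]
For $p\ge1$, let $\Theta(p,B)$ consist of the environments in which every $P_t$ satisfies WD and
\[
\sum_{i=1}^n\big|C_{a^*_{t_i}}-C_{a^*_{t_{i-1}}}\big|^p\le B
\qquad\text{for all $n$ and all }t_0<t_1<\dots<t_n .
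\]
\end{defi}

For $p=1$ this says $V(a^*)\le B$. Larger $p$ permits many more small oscillations. Let $\Reg^*_T(p,B)$ be the supremum, over $K$ and the costs, of the minimax regret on $\Theta(p,B)$.

\section{When is Drifting USS Learnable?}\label{sec:learn}
Proofs of the theorems are in the Appendix. Our first result assumes nothing about the laws.

\begin{thm}\label{t:main}
Let $L\ge5$ be an integer and $\kappa=L2^{-L}$. For every cascade, every environment $\theta$ and every comparator sequence $u$, Algorithm~\ref{alg} satisfies
\[
\Reg_T(\theta,u)\le 40L\kappa T+\frac{12L^3\,(1+V(u))}{\kappa^2}
+\frac7\kappa\sum_{t=1}^T\big(\nu_t(u_t)-\kappa\big)_+ .
\]
\end{thm}

The bound charges many tiny moves as much as one large move of the same total length. This may seem wasteful, since under WD the comparator can be replaced by a sensor of slightly higher cost at little loss. The next theorem shows that the charge is necessary.

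\begin{thm}\label{t:minimax}
For $p\ge1$ and $1\le B\le T$,
\[
\frac{c_0}{\log^2(2T)}\,B^{\frac1{p+2}}T^{\frac{p+1}{p+2}}
\ \le\ \Reg^*_T(p,B)\ \le\
A_p\log^2(2T/B)\,B^{\frac1{p+2}}T^{\frac{p+1}{p+2}},
\]
where $A_p$ depends only on $p$. The lower bound uses $O(\log^2(2T))$ sensors and holds even if all $K$ outputs are revealed after every round.
\end{thm}

In the lower bound, the optimum moves quickly among cheap sensors of nearly equal cost. The outputs then look as if an expensive sensor were worth buying, and the learner pays a constant amount per round for it. Labels remove this effect.

\begin{thm}\label{t:labels}
If the label and all outputs are revealed after every round, then for $p\ge1$ and $1\le B\le T$ the corresponding minimax regret is $\widetilde\Theta\big(B^{\frac1{p+1}}T^{\frac p{p+1}}\big)$.
\end{thm}

Thus the rate without labels at exponent $p$ equals the fully supervised rate at exponent $p+1$.

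The parameter $\kappa$ in Theorem~\ref{t:main} trades the first term against the other two. No learner can avoid this trade-off.

\begin{thm}\label{t:trade}
Let $K=2$, $(C_1,C_2)=(0,1/4)$ and $0<\alpha\le1/32$. Suppose a learner has regret at most $\alpha T$ throughout $\Theta(1,0)$. Then the following hold, even if both outputs are revealed after every round.
\begin{enumerate}
\item[(a)] For every $V\ge1$, its regret is at least $c_0\min\{T,V/\alpha^2\}$ on some environment in $\Theta(1,V)$.
\item[(b)] For every $W\ge1$, its regret is at least $c_0\min\{T,W/\alpha\}$ on some sequence of ordered laws with $V(a^*)\le1$ and $\sum_t\nu_t(a_t^*)\le W$.
\end{enumerate}
\end{thm}

\begin{cor}
Let $1\le V,W\le T$. Over sequences of ordered laws with $V(a^*)\le V$ and $\sum_t\nu_t(a^*_t)\le W$, the minimax regret for the worst cascade is $\widetilde\Theta(V^{1/3}T^{2/3}+\sqrt{WT})$.
\end{cor}
\begin{proof}
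Put $\omega=\max\{(V/T)^{1/3},(W/T)^{1/2}\}$. For the upper bound, use the trivial bound $2T$ if $\omega>1/32$, and otherwise Theorem~\ref{t:main} with $L=\lceil\log_2(1/\omega)\rceil$. Conversely, suppose a learner has worst-case regret at most $\alpha T$ with $0<\alpha\le1/32$. Theorem~\ref{t:trade} gives $\alpha T\ge c_0\min\{T,V/\alpha^2\}$ and $\alpha T\ge c_0\min\{T,W/\alpha\}$, so $\alpha=\Omega(\omega)$.
\end{proof}

Theorem~\ref{t:trade} also rules out adapting to an unknown $V$. A learner with regret $\widetilde O(T^{2/3})$ at $V=0$ has regret $\widetilde\Omega(T)$ at $V=T^{1/3}$, where the minimax rate is $\widetilde\Theta(T^{7/9})$.

\medskip\noindent{\bf The Stationary Case:}
For constant $P_t$, Theorem~\ref{t:main} gives regret $\widetilde O(T^{2/3})$ uniformly over all WD laws, including those where the WD inequality is tight. This contradicts the linear lower bounds stated in \cite[Thm.~3]{HSS} and \cite[Prop.~1]{V19}. Both use two instances whose output laws differ by some $\delta$. The gap in the second instance is also $\delta$, so that construction yields only order $\min\{\delta T,\delta^{-2}\}\le T^{2/3}$.

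\section{Regret Reduction}\label{sec:red}
Fix $L\ge5$ and set $\eps=2^{-L}$ and $\kappa=L\eps$, so that $4\eps\le\kappa\le5/32$.

\medskip\noindent{\bf The Cost Tree:}
For $\sigma\in[0,1)$, bisect the interval $(\sigma-1,\sigma+1]$ repeatedly, down to depth $L$. A node of depth $\ell$ is a half-open interval of length $r_\ell=2^{1-\ell}$. Number the leaves $1,\dots,2^L$ from left to right. Let $v_\ell(y)$ be the ancestor of leaf $y$ at depth $\ell$, and let $v^+$ be the last leaf below node $v$.

Let $s(y)$ be the last sensor whose cost is at most the right endpoint of leaf $y$, with $s(y)=1$ if there is none. The map $s$ is nondecreasing. If $C_u$ lies in leaf $y$, then
\begin{equation}\label{e:cell}
s(x)\ge u\quad\text{and}\quad C_{s(x)}-C_u\le r_\ell
\qquad\text{for every leaf $x\ge y$ below $v_\ell(y)$.}
\end{equation}

\noindent{\bf The Stopping Distribution:}
Given a probability vector $w$ on the leaves, put $\bar w(y)=\sum_{x<y}w(x)$. Draw a leaf $J$ with
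\begin{equation}\label{e:J}
\PP(J\ge y)=\frac{\kappa}{\kappa+\bar w(y)},\qquad y\in[2^L],
\end{equation}
and play $s(J)$. The reason for this choice is the following identity.

\begin{prop}\label{p:id}
For every function $f$ on the leaves and every leaf $y$,
\[
\E\sum_{x<J\wedge y}w(x)\big(f(x)-f(J\wedge y)\big)=\kappa\,\E\big[f(J\wedge y)-f(y)\big].
\]
Moreover, $\E\,\bar w(J)\le\kappa L$.
\end{prop}
\begin{proof}
Expand both sides in the differences $f(j-1)-f(j)$, $2\le j\le y$. The coefficients are $\bar w(j)\PP(J\ge j)$ on the left and $\kappa\PP(J<j)$ on the right. They agree by \eqref{e:J}. Also,
\[
\E\,\bar w(J)=\sum_{x<2^L}\frac{\kappa\,w(x)}{\kappa+\bar w(x+1)}
\le\int_0^1\frac{\kappa\,dz}{\kappa+z}=\kappa\log(1+1/\kappa)\le\kappa L.\qedhere
\]
\end{proof}

\noindent{\bf Censored Duels:}
For leaves $x\le y$, define
\[
D(x,y)=\ind{Y^{s(x)}\ne Y^{s(y)}}-(C_{s(y)}-C_{s(x)}),\qquad D(y,x)=-D(x,y).
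\]
The \emph{gain} of leaf $y$ is
\begin{equation}\label{e:g}
g(y)=\sum_xw(x)\,D(x\wedge J,\ y\wedge J).
\end{equation}
It uses only observed outputs and lies in $[-1,1]$. Antisymmetry gives $\ip{w,g}=0$.

\begin{prop}\label{p:duel}
Fix a law, a vector $w$ and a sensor $u$. Let $y$ be the leaf containing $C_u$, and put $\nu=\nu(u)$ and $q=\PP(J>y)$. Then
\begin{equation}\label{e:mean}
\E\,g(y)\ge\kappa\big(\E\,c(s(J))-c(u)-4\eps-\nu\big)-(2\kappa+4\eps+2\nu)\,q .
\end{equation}
If the leaves $y\le a\le b$ all lie below $v_\ell(y)$, then
\begin{equation}\label{e:var}
\E\,(g(a)-g(b))^2\le(10r_\ell+8\nu)\,q .
\end{equation}
\end{prop}
\begin{proof}
Let $f(x)=c(s(x))$. Condition on $J$, which is independent of the outputs, and consider the duels in \eqref{e:g}.
If $x<J\wedge y$, the duel has mean at least $f(x)-f(J\wedge y)$, because disagreement bounds the difference of errors.
If $x>y$ and $J>y$, its mean is at least $-\nu(s(y))\ge-(4\eps+2\nu)$, by \eqref{e:r2} and \eqref{e:cell}.
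All other duels vanish. Proposition~\ref{p:id} therefore gives
\[
\E\,g(y)\ge\kappa\,\E[f(J\wedge y)-f(y)]-(4\eps+2\nu)q .
\]
Now $f(J\wedge y)\ge f(J)-2\,\ind{J>y}$, and $f(y)\le c(u)+4\eps+\nu$ by \eqref{e:r3}. This proves \eqref{e:mean}.

For \eqref{e:var}, note that $g(a)=g(b)$ when $J\le y$. Fix $J>y$ and a leaf $x$. Put $a'=a\wedge J$ and $b'=b\wedge J$, and let $x'$ be the point of $[a',b']$ nearest to $x\wedge J$. Whether $x\wedge J$ lies below, inside or above that interval,
\[
|D(x\wedge J,a')-D(x\wedge J,b')|
\le\ind{Y^{s(a')}\ne Y^{s(x')}}+\ind{Y^{s(x')}\ne Y^{s(b')}}+r_\ell .
\]
Since $y\le a'\le x'\le b'\le b$, each indicator has mean at most $2r_\ell+2\nu$, by \eqref{e:r1} and \eqref{e:cell}. Hence $\E|g(a)-g(b)|\le(5r_\ell+4\nu)q$. Finally, $|g(a)-g(b)|\le2$.
\end{proof}

Both the last term of \eqref{e:mean} and the second moment \eqref{e:var} are proportional to $q$, the probability of passing the comparator. A small bonus for every leaf that is passed will pay for both.

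\section{Algorithm}\label{sec:alg}
Every non-root node $v$ holds a probability $\pi_t(v)$, and the probabilities of two siblings sum to one. The leaf weights are $w_t(y)=\prod_{\ell=1}^L\pi_t(v_\ell(y))$. Depth $\ell$ uses the learning rate $\eta_\ell=2^\ell\eps/8$. We record that
\begin{equation}\label{e:eta}
\eta_\ell r_\ell=\frac\eps4,\qquad\sum_{\ell=1}^L\eta_\ell\le\frac14,\qquad\sum_{\ell=1}^L\frac1{\eta_\ell}\le\frac8\eps .
\end{equation}

The update takes a gain vector $g_t$ and a bonus vector $b_t$. For a node $v$ of depth $\ell\ge1$ with parent $\hat v$, let
\[
\phi_t(v)=g_t(v^+)-g_t(\hat v^+),\qquad\tilde\phi_t(v)=\phi_t(v)-2\eta_\ell\,\phi_t(v)^2 .
\]
Set $F_t(y)=b_t(y)$ at the leaves. Moving up the tree, for each node $\hat v$ of depth $\ell-1$ and its children $v$, set
\begin{align}
F_t(\hat v)&=\frac1{\eta_\ell}\log\sum_{v\text{ child of }\hat v}\pi_t(v)\,e^{\eta_\ell(\tilde\phi_t(v)+F_t(v))},\label{e:F}\\
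\pi_{t+1}(v)&=(1-\eps^3)\,\pi_t(v)\,e^{\eta_\ell(\tilde\phi_t(v)+F_t(v)-F_t(\hat v))}+\eps^3/2 .\label{e:up}
\end{align}

\begin{algorithm}[H]
\caption{Algorithm for USS under drift}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\sigma$ uniformly from $[0,1)$, build the cost tree, and set $\pi_1\equiv1/2$.
\FOR{$t=1,\dots,T$}
\STATE Draw $J_t$ from \eqref{e:J} with $w=w_t$. Play $I_t=s(J_t)$.
\STATE Compute $g_t$ from \eqref{e:g}, and set $b_t(y)=19\kappa\,\ind{y<J_t}$.
\STATE Update $\pi_t$ by \eqref{e:F} and \eqref{e:up}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With prefix sums a round takes $O(2^L)$ operations, which is $O(T^{1/3})$ for all the tunings used here. The update has the following deterministic guarantee, proved in the Appendix. Only the squared increments along the comparator's own branch appear in it. This matters because WD gives no control of the other branches.

\begin{prop}\label{p:track}
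Suppose $|g_t|\le1$, $\ip{w_t,g_t}=0$ and $0\le b_t\le4$ for all $t$. For any leaves $y_1,\dots,y_T$, let $N_\ell$ be the number of $t<T$ with $v_\ell(y_{t+1})\ne v_\ell(y_t)$. Then
\[
\sum_{t=1}^T\Big[g_t(y_t)+b_t(y_t)-2\ip{w_t,b_t}-\sum_{\ell=1}^L2\eta_\ell\,\phi_t(v_\ell(y_t))^2\Big]
\le\frac8\eps+16\eps^2T+3L\sum_{\ell=1}^L\frac{N_\ell}{\eta_\ell}.
\]
\end{prop}

\section{Conclusions}
Weak dominance does not need a stable distribution. It is enough that the cost of the best sensor moves in a controlled way, and the $p$-variation of that cost determines the minimax regret up to logarithms. The exact logarithmic factors remain open. Our lower bounds also spend their movement budget in a short burst, so a limit on the speed of the best cost might allow better rates.

\section{Appendix}
\subsection*{Proof of Proposition~\ref{p:track}}
Fix a round and drop $t$. We first show that
\begin{equation}\label{e:root}
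F(\mathrm{root})\le-g(2^L)+2\ip{w,b}.
\end{equation}
Draw a leaf $\xi$ from $w$. For $k\le L$ put $X_k=\tilde\phi(v_k(\xi))$ and $\lambda_k=2\eta_k$. Put $X_{L+1}=b(\xi)$ and $\lambda_{L+1}=2\eta_L=1/4$. Then $\sum_{k=\ell}^{L+1}1/\lambda_k=1/\eta_\ell$ for $1\le\ell\le L$. Define
\[
\Lambda_k(v)=\lambda_k^{-1}\log\E\big[e^{\lambda_kX_k}\mid\xi\text{ is below }v\big].
\]
We claim that $F(v)\le\sum_{k>\ell}\Lambda_k(v)$ for every node $v$ of depth $\ell$. At the leaves this is an equality. Suppose it holds at depth $\ell\ge1$. There $\Lambda_\ell(v)=\tilde\phi(v)$. So for $\hat v$ of depth $\ell-1$, H\"older's inequality with exponents $\lambda_k/\eta_\ell$ gives
\[
e^{\eta_\ell F(\hat v)}\le\sum_v\pi(v)\prod_{k\ge\ell}e^{\eta_\ell\Lambda_k(v)}
\le\prod_{k\ge\ell}\Big(\sum_v\pi(v)e^{\lambda_k\Lambda_k(v)}\Big)^{\eta_\ell/\lambda_k}
=\prod_{k\ge\ell}e^{\eta_\ell\Lambda_k(\hat v)},
\]
where $v$ ranges over the children of $\hat v$. The claim follows.

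For $k\le L$ we have $|\lambda_k\phi|\le1/2$, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Thus $\Lambda_k(\mathrm{root})\le\E\,\phi(v_k(\xi))$. Since $e^x\le1+2x$ on $[0,1]$, also $\Lambda_{L+1}(\mathrm{root})\le2\ip{w,b}$. Finally, $\sum_{k\le L}\phi(v_k(y))=g(y)-g(2^L)$ for every leaf $y$, and $\E\,g(\xi)=0$. This proves \eqref{e:root}.

Now let $\Phi_t(y)=\sum_\ell\eta_\ell^{-1}\log(1/\pi_t(v_\ell(y)))\ge0$. Drop the last term of \eqref{e:up}, use $-\log(1-\eps^3)\le2\eps^3$, and telescope along the branch of $y$. With \eqref{e:eta} and \eqref{e:root}, this gives
\begin{align*}
\Phi_t(y)-\Phi_{t+1}(y)&\ge\sum_\ell\tilde\phi_t(v_\ell(y))+b_t(y)-F_t(\mathrm{root})-16\eps^2\\
&\ge g_t(y)+b_t(y)-2\ip{w_t,b_t}-\sum_\ell2\eta_\ell\,\phi_t(v_\ell(y))^2-16\eps^2 .
\end{align*}
Take $y=y_t$ and sum over $t$. The left sides add up to at most
\[
\Phi_1(y_1)+\sum_{t<T}\big[\Phi_{t+1}(y_{t+1})-\Phi_{t+1}(y_t)\big].
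\]
Here $\Phi_1\le8/\eps$. A change of ancestor at depth $\ell$ contributes at most $\eta_\ell^{-1}\log(2/\eps^3)\le3L/\eta_\ell$, and an unchanged ancestor contributes nothing.\qed

\subsection*{Proof of Theorem~\ref{t:main}}
Let $y_t$ be the leaf containing $C_{u_t}$. Since $19\kappa\le4$, Proposition~\ref{p:track} applies. For $\ell\ge1$, the random shift separates two points at depth $\ell$ with probability at most their distance divided by $r_\ell$. So $\E N_\ell\le V(u)/r_\ell$. By \eqref{e:eta}, the right side in Proposition~\ref{p:track} has expectation at most
\begin{equation}\label{e:rhs}
\kappa^2T+12L^2(1+V(u))/\eps .
\end{equation}

For the left side, condition on $\sigma$ and the past. Write $\nu=\nu_t(u_t)$, let $q$ be the conditional probability that $J_t>y_t$, and let $\Delta_t$ be the conditional mean of $c_t(I_t)-c_t(u_t)$. Then $\E\,b_t(y_t)=19\kappa q$, and Proposition~\ref{p:id} gives $2\E\ip{w_t,b_t}\le38L\kappa^2$. The leaves $y_t\le v_\ell(y_t)^+\le v_{\ell-1}(y_t)^+$ lie below $v_{\ell-1}(y_t)$, so \eqref{e:var} and \eqref{e:eta} give
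\[
\sum_\ell2\eta_\ell\,\E\,\phi_t(v_\ell(y_t))^2\le\sum_\ell2\eta_\ell(10r_{\ell-1}+8\nu)q\le(10\kappa+4\nu)q .
\]
Combine these bounds with \eqref{e:mean} and $4\eps\le\kappa$. The $t$-th bracket in Proposition~\ref{p:track} has conditional mean at least
\[
\kappa(\Delta_t-\kappa-\nu)+6(\kappa-\nu)q-38L\kappa^2
\ \ge\ \kappa\Delta_t-(38L+2)\kappa^2-7(\nu-\kappa)_+ .
\]
Sum over $t$, take expectations, compare with \eqref{e:rhs} and divide by $\kappa$. Since $1/\eps=L/\kappa$ and $38L+3\le40L$, the theorem follows.\qed

\subsection*{Proof of Theorem~\ref{t:minimax}}
Let $\omega=(B/T)^{1/(p+2)}\in[T^{-1/3},1]$. The claimed rate is $\omega T$.

\medskip\noindent{\bf Upper bound.}
Fix $\theta\in\Theta(p,B)$, and put $x_t=C_{a^*_t}$ and $\delta=\kappa/4$. Cut time into segments: a segment that starts at $t'$ ends just before the first $t>t'$ with $|x_t-x_{t'}|>\delta$. On that segment, let $u_t$ be the last sensor of cost at most $x_{t'}+\delta$. Then $u_t\ge a_t^*$ and $C_{u_t}-x_t\le2\delta$.

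Also $C_{u_{t'}}\in[x_{t'},x_{t'}+\delta]$. So between consecutive starting times $t',t''$, the comparator's cost moves by at most
\[
|x_{t''}-x_{t'}|+\delta\le2\delta^{1-p}|x_{t''}-x_{t'}|^p .
\]
Together with Proposition~\ref{p:round}, this shows that
\begin{equation}\label{e:lazy}
\nu_t(u_t)\le\kappa,\qquad c_t(u_t)-c_t(a_t^*)\le\kappa,\qquad V(u)\le2B(4/\kappa)^{p-1}.
\end{equation}
By Theorem~\ref{t:main}, the regret is at most $41L\kappa T+9\cdot4^pL^3B/\kappa^{p+1}$. If $\omega\le1/32$, the choice $L=\lceil\log_2(1/\omega)\rceil$ makes this $O_p(L^2\omega T)$. Otherwise the trivial bound $2T$ suffices.

\medskip\noindent{\bf Lower bound: two priors.}
Let $k=\lceil\log_2(24T)\rceil$. Nisan and Szegedy \cite{NS} proved that any real polynomial within $1/3$ of OR at every point of $\{0,1\}^M$ has degree $\Omega(\sqrt M)$. So for some $M=O(k^2)$, the function $\ind{z=0}$ is at sup-norm distance more than $1/3$ from the polynomials of degree at most $k$.

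By duality there is $\psi:\{0,1\}^M\to\mathbb R$ orthogonal to those polynomials, with $\sum_z|\psi(z)|=1$ and $\psi(0)>1/3$. Then $\mu_1=2\psi_+$ and $\mu_0=2(-\psi)_+$ are probability distributions with equal moments up to degree $k$, and
\[
\mu_1(0)>2/3,\qquad\mu_0(0)=0 .
\]

\noindent{\bf The laws.}
Let $h=\omega/(8M)$. Take $M$ cheap sensors with costs $C_i=(i-1)h<1/8$, and a top sensor with cost $C_{M+1}=1/4$. For $z\in\{0,1\}^M$, put
\[
\tau_i=\tfrac14-C_i+h(1-z_i),\qquad i\in[M].
\]
These numbers are nonincreasing and lie in $[1/8,3/8]$. Let $U$ be uniform on $[0,1]$ and let $\zeta=1/(24T)$. The top sensor always outputs $0$.

In the law $\mathrm{High}(z)$, set $Y^i=\ind{U\le\tau_i+\zeta}$ for $i\le M$, and $Y=0$. This law is ordered, and $c(i)-c(M+1)=h(1-z_i)+\zeta>0$. So the top sensor is optimal and WD holds.

In the law $\mathrm{Low}(z)$, defined for $z\ne0$, let $a$ be the first index with $z_a=1$, and set $Y^i=\ind{U\le\tau_i}$ for $i\le M$. Let $Y$ be an independent fair coin on $\{U\le\tau_a\}$, and $0$ elsewhere. Then
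\[
\gamma(j)=\tau_a/2\quad(j\ge a),\qquad\gamma(i)=\tau_a/2+C_a-C_i+h\quad(i<a).
\]
So this law is ordered, $a$ is the unique optimum, and the top sensor has gap at least $1/8$. WD holds because $d(a,j)=\tau_a-\tau_j\le C_j-C_a$ for $a<j\le M$, and $d(a,M+1)=1/4-C_a$.

\medskip\noindent{\bf Short blocks hide the prior.}
Let $Q_z$ be the law of $(\ind{U\le\tau_i})_{i\le M}$. It lives on $M+1$ points, with masses
\[
1-\tau_1,\quad\tau_1-\tau_2,\quad\dots,\quad\tau_{M-1}-\tau_M,\quad\tau_M .
\]
At each point, $Q_z$ is affine in $z$, $Q_0\ge h$ and $|Q_z-Q_0|\le h$. Under $Q_0$, the function $f_z=Q_z/Q_0-1$ therefore has mean zero and second moment at most $(M+1)h\le\omega/4$.

Let $m\le1/\omega$. The density of $Q_z^{\otimes m}$ with respect to $Q_0^{\otimes m}$ is
\[
\sum_{S\subseteq[m]}\ \prod_{i\in S}f_z(o_i),
\]
where $o_1,\dots,o_m$ are the observations. Terms with $|S|\le k$ have degree at most $k$ in $z$, so their averages under $\mu_0$ and $\mu_1$ agree. The remaining terms are orthogonal, and their sum has squared $L^2$ norm at most $\sum_{j>k}\binom mj(\omega/4)^j\le4^{-k}$. Hence the $\mu_0$- and $\mu_1$-mixtures of $Q_z^{\otimes m}$ are within $2^{-k}$ in total variation.

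\medskip\noindent{\bf The environments.}
Cut the horizon into windows of length $n=\lceil\omega T\rceil$, and each window into blocks of length $\lfloor1/\omega\rfloor$. Final pieces may be shorter. There are at most $2T/n$ windows, and each has at most $2\omega n+1\le5\omega^2T$ blocks.

In the first random environment, every block uses $\mathrm{High}(z)$ with an independent $z\sim\mu_1$. Every realization lies in $\Theta(p,0)$. On average at least $2T/3$ rounds have $z=0$, and in those rounds each cheap sensor has gap at least $h$. If the learner's expected regret is at least $hT/3=\omega T/(24M)$, we are done. Otherwise it plays the top sensor at least $T/3$ times in expectation, and so at least $n/6$ times in expectation in some fixed window.

The second random environment agrees with the first before that window. In the window, every block uses $\mathrm{Low}(z)$ with an independent $z\sim\mu_0$. Afterwards the last law is repeated. The best cost makes at most one move of size at most $1/4$, followed by at most $5\omega^2T$ moves inside $[0,\omega/8]$. Since
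\[
4^{-p}+5\omega^2T(\omega/8)^p\le\tfrac14+\tfrac58B\le B,
\]
every realization lies in $\Theta(p,B)$.

Up to the end of the window, the laws of all outputs in the two environments differ by at most $T2^{-k}+T\zeta\le1/12$ in total variation. So in the second environment the top sensor is played at least $n/12$ times in the window, in expectation. The expected regret is then at least $n/96\ge\omega T/96$. In either case, some realization has at least the average regret.\qed

\subsection*{Proof of Theorem~\ref{t:labels}}
Let $\omega=(B/T)^{1/(p+1)}$. For the upper bound, draw $J_t$ from $w_t$ and play $s(J_t)$. The realized losses $f_t(y)=C_{s(y)}+\ind{Y_t^{s(y)}\ne Y_t}$ are now observed. Run the update with $g_t(y)=(\ip{w_t,f_t}-f_t(y))/2$ and $b_t=0$.

Take the comparator of \eqref{e:lazy}, with leaves $y_t$. Here $|\phi_t|\le1$, so \eqref{e:r1} and \eqref{e:cell} give
\[
\E\,\phi_t(v_\ell(y_t))^2\le\E|\phi_t(v_\ell(y_t))|\le(3r_{\ell-1}+2\kappa)/2 .
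\]
The squared terms in Proposition~\ref{p:track} thus have mean at most $2\kappa$ per round. Also $2\E\,g_t(y_t)\ge\E\,c_t(I_t)-c_t(a_t^*)-3\kappa$, by \eqref{e:r3} and \eqref{e:lazy}. With \eqref{e:rhs}, the regret is $O_p(\kappa T+L^3B/\kappa^p)$. Choosing $L$ from $\omega$ as before gives $\widetilde O(\omega T)$.

For the lower bound, take two sensors with costs $0$ and $r=\omega/5$, and let $Y^1=0$ and $Y^2=Y$. In each block of $\lceil1/(2r)\rceil$ rounds, an independent fair coin decides whether $Y$ is $\mathrm{Ber}(r/2)$ or $\mathrm{Ber}(3r/2)$. Both laws satisfy WD. They have different optimal sensors, each with gap $r/2$. The optimum changes at most $2rT$ times, and $2r^{p+1}T\le B$.

The KL divergence from the first Bernoulli law to the second is at most $r$. Each decision uses at most $1/(2r)$ observations from the current block. By Pinsker's inequality it is wrong with probability at least $1/4$. The regret is therefore at least $rT/8$.\qed

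\subsection*{Proof of Theorem~\ref{t:trade}}
Let $Y^1=0$ and $Y^2\sim\mathrm{Ber}(1/4+x)$. In the law $\mathrm{High}(x)$, for $x>0$, set $Y=Y^2$. Then WD holds and sensor $2$ is optimal with gap $x$. In the law $\mathrm{Low}(x)$, for $x\ge0$, let $Y$ be an independent fair coin. Then sensor $1$ is optimal with gap $1/4$, and $\nu(1)=x$. Both laws are ordered, and they have the same output distribution. Put $h=8\alpha\le1/4$.

\medskip\noindent(a) Let $m=\lceil1/(64h^2)\rceil$ and $\zeta=h/(4T)$. In each block of $m$ rounds use $\mathrm{High}(x)$, with $x$ drawn independently and uniformly from $\{\zeta,h\}$. Every realization lies in $\Theta(1,0)$. Let $q_t(x)$ be the probability that $I_t=2$, given that the current block has value $x$. By assumption,
\[
\sum_t\frac h2\,(1-q_t(h))\le\alpha T,\qquad\text{so}\qquad\sum_tq_t(h)\ge\frac{3T}4 .
\]
One observation contributes KL divergence at most $16h^2/3$. Each decision uses at most $m-1\le1/(64h^2)$ observations from the current block. Pinsker's inequality gives $|q_t(h)-q_t(\zeta)|\le1/4$. So the expected number of rounds with $x=\zeta$ and $I_t=2$ is at least $T/4$.

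Cut the horizon into at most $2T/n$ windows of length $n=\min\{T,\lfloor V\rfloor m\}$, the last possibly shorter. Some window contains at least $n/8$ such rounds in expectation. In that window replace $\mathrm{High}(\zeta)$ by $\mathrm{Low}(0)$. This changes the joint law of the block values and the outputs by at most $T\zeta\le1/16$ in total variation. At least $n/16$ such rounds remain in expectation, and each now costs $1/4$. All laws satisfy WD, and the path length is at most $(\lfloor V\rfloor+1)/4\le V$. So some environment in $\Theta(1,V)$ has regret at least $n/64$.

\medskip\noindent(b) Under the constant law $\mathrm{High}(h)$, the learner plays sensor $2$ at least $7T/8$ times in expectation. Cut the horizon into windows of length $n=\min\{T,\lfloor W/h\rfloor\}$. Some window contains at least $7n/16$ of these plays in expectation. Replace the law in that window by $\mathrm{Low}(h)$. The observations have the same distribution as before, so the regret is at least $7n/64$. The path length is at most $1/2$, and the total violation is at most $nh\le W$.\qed

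\end{document}
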